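\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}\ }
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Zero-inflated generalized extreme value regression for rare events: the exact cost of estimating the cure fraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The zero-inflated generalized extreme value (GEV) regression model describes a rare binary outcome in a population where some subjects are immune. We determine how much data is needed to estimate the immune, or cure, fraction. Let $n$ be the sample size and $\rho$ the order of the event probability. In ordinary rare-event regression, the effective sample size is the number of cases, of order $n\rho$. We prove that for the cure fraction, in the minimax sense, it is $n\rho^3$ for all shape parameters except three. It is $n\rho^5$ for the shape $1$. When the two parts of the model share the continuous risk factor, it is also $n\rho^5$ for the shape $-1/2$, and $n\rho^9$ for the shape $-1$. These are special cases of one formula for the minimax risk, which is uniform in $n$, $\rho$, the shape and the strength of an exclusion restriction. The maximum likelihood estimator attains it without knowing the last two. For a constant cure fraction and a shape other than $1$, we also obtain the limit law of this estimator. When the data come from a logistic model with no immune subject, we show that the estimated cure fraction tends to one half. Finally, we find the minimax rate for a general link function, and show that no link with a regular tail restores the effective sample size $n\rho$.
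\end{abstract}

\section{Introduction}
\label{sec:intro}

Binary regression with a cure fraction is used when some subjects cannot experience the outcome and cannot be told apart from those who merely did not experience it. The probability of the outcome is then a probability of being susceptible multiplied by a risk among the susceptibles. Such zero-inflated models were studied by \citet{hall} and by \citet{ddd}, who proved identifiability, consistency and asymptotic normality when both factors are logistic. \citet{tomo} treat the logistic model in which the two factors have the same covariates.

For rare outcomes, \citet{wangdey} and \citet{co} proposed the generalized extreme value (GEV) link. \citet{source} combined it with a logistic model for susceptibility. They studied identifiability under an exclusion restriction, and left the large-sample theory of the maximum likelihood estimator open. Since the model is meant for rare events, this theory should allow the event probability $\rho$ to be small. Without a cure fraction, that regime is well understood. \citet{owen} and \citet{sei} identified the limits of binary regression models as $\rho\to0$, and \citet{wang20} showed that the accuracy of logistic regression is governed by the number of cases.

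With a cure fraction, identifiability is known to be fragile. This has been stressed for presence-only data \citep{ward,hf}, for single-visit surveys \citep{knape} and for one-sided misclassification \citep{xia}. The closest quantitative result that we know concerns another model: in single-visit time-to-detection surveys, the scale of likelihood inference on abundance involves the cube of the detection probability \citep{ttd}. To our knowledge, the minimax rate for the cure fraction of a rare binary outcome has not been determined, for the GEV link or for any other.

The purpose of this paper is to determine it. The difficulty comes from max-stability, the property that motivates the GEV link. To first order in $\rho$, halving the proportion of susceptibles has the same effect as an affine change of the linear predictor. The cure fraction must therefore be read from the curvature of the susceptibility model or from terms of higher order in the link, and these two sources of information can cancel each other. We classify all the cancellations. With no lower bound on the effects of the covariates on susceptibility, the sample size needed for a given accuracy has the order shown in Table~\ref{tab}.

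\begin{table}[ht]
\centering
\caption{Minimax sample size for the cure fraction (Theorem~\ref{th:minimax} with $r=0$)}
\label{tab}
\medskip
\begin{tabular}{lcccc}
\hline
Shape $\tau$ & $-1$ & $-1/2$ & $1$ & any other\\
\hline
Continuous risk factor in both parts & $\rho^{-9}$ & $\rho^{-5}$ & $\rho^{-5}$ & $\rho^{-3}$\\
Continuous risk factor in the GEV part only & $\rho^{-3}$ & $\rho^{-3}$ & $\rho^{-5}$ & $\rho^{-3}$\\
\hline
\end{tabular}
\end{table}

The main step is a sharp lower bound for the distance between two response curves in terms of the distance between their parameters. Inequalities of this kind, proved by contradiction along sequences, are a standard route to rates in finite mixtures (see \citealp{hk}). Here we obtain one by continuing the response curve analytically around the endpoint of the GEV distribution.

Section~\ref{sec:model} describes the model and the estimator. Section~\ref{sec:ident} proves the identifiability inequality. Section~\ref{sec:rates} gives the minimax risk and the behaviour of the maximum likelihood estimator. Section~\ref{sec:links} treats other link functions, and Section~\ref{sec:num} gives two numerical illustrations. Section~\ref{sec:disc} contains a discussion.

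\section{Model}
\label{sec:model}

\subsection{The model set-up: rare events}

We observe independent copies $(Y_i,W_i)$, $i\le n$, of a binary response $Y$ and a covariate vector $W$. Each of the vectors $X$ and $Z$ consists of the constant $1$ followed by some components of $W$. Write $\Lambda(y)=e^y/(1+e^y)$ and
\[
u_{\beta,\tau}(x)=(1-\tau\beta^\top x)^{-1/\tau},\qquad u_{\beta,0}(x)=e^{\beta^\top x}.
\]
In the zero-inflated GEV model, a subject is susceptible with probability $\Lambda(\theta^\top Z)$. A susceptible subject has $Y=1$ with probability $1-\exp\{-u_{\beta,\tau}(X)\}$, and an immune subject has $Y=0$. Our target is the cure fraction
\[
\pi(\theta)=1-\E\,\Lambda(\theta^\top Z).
\]

Max-stability says that, for every $A>0$,
\begin{equation}\label{maxstab}
A\,u_{b,\tau}=u_{\beta,\tau},\qquad \beta=A^{-\tau}b+\frac{1-A^{-\tau}}{\tau}\,(1,0,\dots,0)^\top ,
\end{equation}
where the fraction is read as $\log A$ if $\tau=0$. The members of the model whose risks are of order $\rho$ can therefore be written as
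\begin{equation}\label{model}
\Pp(Y=1\mid W)=p_\psi(W)=\Lambda(\theta^\top Z)\bigl[1-\exp\{-\rho\,u_{b,\tau}(X)\}\bigr],
\end{equation}
with $\psi=(\theta,b,\tau)$ in a compact set $\Psi$. The number $m=n\rho$ has the order of the expected number of cases. We work with
\begin{equation}\label{ell}
\ell_\psi=\log(p_\psi/\rho)=h(\theta^\top Z)+\log u+g(\rho u),\qquad u=u_{b,\tau}(X),
\end{equation}
where $h=\log\Lambda$ and
\begin{equation}\label{g}
g(y)=\log\frac{1-e^{-y}}{y}=-\frac y2+\frac{y^2}{24}-\frac{y^4}{2880}+\cdots .
\end{equation}
We also need the expansion of $h$ at a point where the odds of susceptibility equal $o>0$:
\begin{equation}\label{H}
\begin{split}
H_o(\omega)&:=h\bigl(\log o+(1+o)\omega\bigr)-h(\log o)\\
&=\omega-\frac{o}{2}\,\omega^2+\frac{o^2-o}{6}\,\omega^3-\frac{o^3-4o^2+o}{24}\,\omega^4+\cdots .
\end{split}
\end{equation}

\subsection{The estimation procedure}

The maximum likelihood estimator $\widehat\psi=(\widehat\theta,\widehat b,\widehat\tau)$ is any measurable maximizer over $\Psi$ of
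\[
l_n(\psi)=\sum_{i=1}^n\bigl[Y_i\log p_\psi(W_i)+(1-Y_i)\log\{1-p_\psi(W_i)\}\bigr].
\]
It exists by compactness. By \eqref{maxstab}, the only role of $\rho$ in this definition is to locate the compact set over which $\beta$ ranges. The event probability itself is unknown, because $b$ contains an intercept.

\section{Identifiability}
\label{sec:ident}

The following conditions are used throughout.

\begin{description}
\item[C1] $W$ takes values in $\mathcal W=[-1,1]^\nu\times\mathcal D$, where $\mathcal D$ is finite. Each element of $\mathcal D$ has positive probability, and given that element the first $\nu$ (continuous) covariates have a density bounded away from zero on some ball. The components of $X$ are linearly independent on $\mathcal W$, and so are those of $Z$.

\item[C2] $X$ contains a continuous covariate $U$. We say that $U$ is \emph{shared} if it is also in $Z$. The vector $Z$ may contain a continuous covariate $V$ that is not in $X$. If it does not, all terms involving $V$ are omitted and $\theta_V=r=0$ below.

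\item[C3] For constants $\bar\tau\ge1$ and $M\ge4\bar\tau$, we have $\Psi=\{|\theta|_\infty\le M\}\times\Phi$, where
\[
\Phi=\bigl\{(b,\tau):\ |\tau|\le\bar\tau,\ |b|_\infty\le M,\ |b_U|\ge 1/M,\ 1-\tau b^\top X\ge 1/M\text{ on }\mathcal W\bigr\}.
\]
\end{description}

Condition \textbf{C3} says that $U$ affects the risk and that risk ratios are bounded. The exclusion restriction of \citet{source} is $\theta_V\ne0$. We do not impose it, and we measure its strength by $|\theta_V|$.

We always take $0<\rho\le\rho_0$ with $\rho_0$ small enough. The number $\rho_0$ and the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\bar\tau$, $M$ and the law of the covariates. We write $\|\cdot\|$ for the supremum norm on $\mathcal W$. If $U$ is shared, define
\begin{equation}\label{J}
J_\rho(\tau,r)=r^2+\min\Bigl\{\rho|\tau-1|+\rho^2,\ \ \rho|\tau+\tfrac12|+\rho^2+r\sqrt\rho,\ \ \rho|\tau+1|+\rho^4\Bigr\}.
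\end{equation}
If $U$ is not shared, define $J_\rho(\tau,r)=r^2+\rho|\tau-1|+\rho^2$.

\begin{theorem}[Quantitative identifiability]\label{th:ident}
Under \textbf{C1}--\textbf{C3}, for all $\psi=(\theta,b,\tau)$ and $\tilde\psi$ in $\Psi$,
\[
\|\ell_\psi-\ell_{\tilde\psi}\|\ \gtrsim\ J_\rho(\tau,|\theta_V|)\,|\psi-\tilde\psi| .
\]
\end{theorem}

Section~\ref{sec:rates} shows that the factor $J_\rho$ cannot be improved. The proof uses the fact that analytic continuation is Lipschitz within a finite-dimensional analytic family. This principle is known \citep{fn,ry}, and we give a short proof of the version that we need.

\begin{lemma}\label{lem:an}
Let $K$ be a compact connected subset of $\mathbb C^\nu$ containing a nondegenerate cube $I$ of $\mathbb R^\nu$. Let $f(\lambda,z)$ be holomorphic near $\{\lambda_0\}\times K$, with $\lambda$ finite-dimensional. For $\lambda$ near $\lambda_0$, the function $f(\lambda,\cdot)$ and its derivatives up to any fixed order are bounded on $K$ by $C\|f(\lambda,\cdot)\|_{L^2(I)}$, with $C$ independent of $\lambda$.
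\end{lemma}

\pf{Lemma \ref{lem:an}}
By enlarging $K$ slightly and using Cauchy's estimates, it suffices to bound $f$. Let $\mathcal O$ be the ring of holomorphic germs at $\lambda_0$, with maximal ideal $\mathfrak m$. The moments $\int_I f(\lambda,x)x^j\,dx$, $j\in\mathbb N^\nu$, generate an ideal $\mathcal I$. Since $\mathcal O$ is Noetherian, finitely many of them, $a_1,\dots,a_N$, already generate it.

For each $k$, the class of $f(\cdot,z)$ in the finite-dimensional space $\mathcal O/(\mathcal I+\mathfrak m^k)$ is holomorphic in $z$, and all its moments on $I$ vanish. It is therefore zero on $I$, and hence on $K$. By Krull's intersection theorem, $f(\cdot,z)\in\mathcal I$ for every $z\in K$.

We now use Cartan's division theorem with bounds (see \citealp{herve}). For every neighbourhood $B$ of $\lambda_0$, it gives a smaller neighbourhood $B'$ and a constant $C$ such that each bounded holomorphic $\phi$ on $B$ with germ in $\mathcal I$ equals $\sum_j\phi_ja_j$ on $B'$, with $|\phi_j|\le C\sup_B|\phi|$. Thus $|f(\lambda,z)|\lesssim\sum_j|a_j(\lambda)|\lesssim\|f(\lambda,\cdot)\|_{L^2(I)}$.
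\eop

The function \eqref{ell} is real-analytic in $\rho$, $\psi$ and the continuous covariates, including at $\rho=0$ and $\tau=0$. Lemma~\ref{lem:an}, compactness and \textbf{C1} give, for each fixed $j$,
\begin{equation}\label{norms}
\|\ell_\psi-\ell_{\tilde\psi}\|_{C^j}\asymp\|\ell_\psi-\ell_{\tilde\psi}\|\asymp\bigl\{\E(\ell_\psi-\ell_{\tilde\psi})^2\bigr\}^{1/2}.
\end{equation}

\pf{Theorem \ref{th:ident}}

\step{Step 1: reduction to two covariates.}
Fix all covariates other than $U$ and $V$. On this slice the linear predictors are $a+tU+\theta_VV$ and $b_0+b_UU$, where $t=0$ if $U$ is not shared. By the linear independence in \textbf{C1}, it suffices to prove the inequality uniformly on slices. From now on, $\theta=(a,t,\theta_V)$ and $\psi=(\theta,b_0,b_U,\tau)$ denote slice parameters, which range over a compact set. Put
\[
D=\ell_\psi-\ell_{\tilde\psi},\qquad G=g(\rho u)-g(\rho\tilde u),\qquad d=|(b_0,b_U,\tau)-(\tilde b_0,\tilde b_U,\tilde\tau)| ,
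\]
and $r=|\theta_V|$, $J=J_\rho(\tau,r)$. Let $\varepsilon$ be the supremum of $|D|$ on the slice. The derivatives of $D$ are $O(\varepsilon)$ by Lemma~\ref{lem:an}, while $G$ and its derivatives are $O(\rho d)$.

Let $L_0,L_1,L_2$ be the values at $U=0$ of $\log u$ and its first two derivatives. Then $|L_1|\asymp1$ and
\[
\tau=L_2/L_1^2,\qquad b_0=(1-e^{-\tau L_0})/\tau,\qquad b_U=L_1e^{-\tau L_0}.
\]
Hence
\begin{equation}\label{bilip}
\|\log u-\log\tilde u\|_{C^2}\asymp d .
\end{equation}
Since $h'$ is bounded away from zero on bounded sets, \eqref{ell} now gives
\begin{equation}\label{equiv}
|\theta-\tilde\theta|\lesssim\varepsilon+d,\qquad d\lesssim\varepsilon+|\theta-\tilde\theta| .
\end{equation}

\step{Step 2: the excluded covariate.}
At any point of the slice, let $o=e^{a+tU+\theta_VV}$ and $s_V=\theta_V/(1+o)$. By \eqref{H},
\[
\partial_VD=s_V-\tilde s_V,\qquad \partial_V^2D=-o\,s_V^2+\tilde o\,\tilde s_V^2 .
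\]
Thus $r^2|o-\tilde o|\lesssim\varepsilon$ at every point, and \eqref{equiv} yields
\begin{equation}\label{instr}
r^2|\psi-\tilde\psi|\lesssim\varepsilon .
\end{equation}

\step{Step 3: the possible limits.}
Suppose that the theorem is false. Then there is a sequence with $\rho\to0$, $\psi\ne\tilde\psi$ and $\varepsilon\ll J|\psi-\tilde\psi|$, where $\ll$ means that the ratio tends to zero. We omit its index and pass to subsequences freely. By \eqref{instr} and \eqref{equiv},
\begin{equation}\label{contra}
r^2\ll J,\qquad J=O(\rho),\qquad |\psi-\tilde\psi|\asymp d,\qquad \varepsilon\ll Jd\lesssim\rho d .
\end{equation}
We may assume that $\psi$ and $\tilde\psi$ converge. Take $V=0$ and write $x$ for $U$. Since $D'\to0$, the limiting parameters satisfy
\begin{equation}\label{limit}
\frac{t}{1+e^{a+tx}}+\frac{b_U}{1-\tau(b_0+b_Ux)}=\frac{\tilde t}{1+e^{\tilde a+\tilde tx}}+\frac{\tilde b_U}{1-\tilde\tau(\tilde b_0+\tilde b_Ux)} ,
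\end{equation}
as meromorphic functions on $\mathbb C$.

If $t$ or $\tilde t$ is nonzero, comparison of the nonreal poles gives $(\tilde a,\tilde t)=\pm(a,t)$. With the plus sign, $D\to0$ gives $u=\tilde u$. With the minus sign, the two rational functions in \eqref{limit} differ by the nonzero constant $t$, which forces $\tau=\tilde\tau=0$. If $t=\tilde t=0$, the two rational functions coincide, so that $\tau=\tilde\tau$. One of the following therefore holds in the limit:
\begin{description}
\item[(a)] $\tau=\tilde\tau=0$;
\item[(b)] $(a,t)=(\tilde a,\tilde t)$ with $t\ne0$, and $u=\tilde u$;
\item[(c)] $t=\tilde t=0$, $\tau=\tilde\tau\ne0$, and the two rational functions have the same pole.
\end{description}

\step{Step 4: cases (a) and (b).}
Along the sequence, let $Q$ be the product of the four denominators in \eqref{limit}, and let $\Omega$ be the list $(0,t,\tilde t,t+\tilde t)$. The function $Q\cdot(D-G)'$ is a linear combination of the $x^je^{\omega x}$ with $j\le2$ and $\omega\in\Omega$. It is annihilated by $\mathcal L=\prod_{\omega\in\Omega}(\partial_x-\omega)^3$. Hence $\mathcal L(QG')=\mathcal L(QD')=O(\varepsilon)$.

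In case (a), $(u-\tilde u)/d$ converges with all its derivatives to a function $f$, which is nonzero by \eqref{bilip}. It is an exponential polynomial whose exponents are among the limits of $b_U$ and $\tilde b_U$, and these are nonzero. Since $G/(\rho d)\to-f/2$ and $\varepsilon\ll\rho d$, we obtain $\mathcal L(Qf')=0$ in the limit, where now $Q=(1+e^{a+tx})(1+e^{\tilde a+\tilde tx})$. So all exponents of $Qf'$ lie in $\Omega$. But if $f'$ has a positive exponent, the largest exponent of $Qf'$ exceeds $\max\Omega$. Otherwise its smallest exponent is below $\min\Omega$. This is a contradiction.

In case (b), the limit of $D/d$ is zero. It also has the form
\[
\frac{\dot a+\dot tx}{1+e^{a+tx}}+f(x),
\]
where $f=\lim(\log u-\log\tilde u)/d$ is nonzero and has a rational derivative. The first term has infinitely many poles unless $\dot a=\dot t=0$. Hence $f=0$, again a contradiction.

\step{Step 5: case (c), continuation around the endpoint.}
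Use the coordinate $y=1-\tau(b_0+b_Ux)$ and put $\alpha=-1/\tau$. Then
\[
u=y^\alpha,\qquad \tilde u=A(y-\eta)^{\alpha+\zeta},
\]
where $A\asymp1$ and $\eta,\zeta\to0$. The triple $(A,\eta,\zeta)$ is a smooth reparametrization of $\tilde u$, so $d\asymp|A-1|+|\eta|+|\zeta|$. Redefine $a,t,\tilde a,\tilde t$ so that the logistic predictors are $a+ty+\theta_VV$ and $\tilde a+\tilde ty+\tilde\theta_VV$. We still have $t,\tilde t\to0$. The difference $T$ of the two terms in $h$ is therefore holomorphic for $|y|\le2$, and
\begin{equation}\label{Dy}
D=T-\log A+\alpha\log y-(\alpha+\zeta)\log(y-\eta)+G .
\end{equation}
Apply Lemma~\ref{lem:an} in the variables $(\log y,V)$ at the limiting parameter, where $\rho=t=\tilde t=\eta=0$. It shows that $D$ and its derivatives are $O(\varepsilon)$ for $1/2\le|y|\le2$ and $|\arg y|\le4\pi$. On this set $G$ and $G'$ are $O(\rho d)$.

Integrate $D'$ and $yD'$ once along the unit circle. The results are $-2\pi i\zeta+O(\rho d)$ and $-2\pi i(\alpha+\zeta)\eta+O(\rho d)$. By \eqref{contra},
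\begin{equation}\label{etazeta}
|\eta|+|\zeta|=O(\rho d),\qquad |A-1|\asymp d,\qquad u-\tilde u=(1-A)y^\alpha+O(\rho d).
\end{equation}
Let $\mu=e^{2\pi i\alpha}$. The derivative of $z\mapsto g(\mu z)-g(z)$ is $-(\mu-1)\{1/2+O(z)\}$. Consequently
\[
D(ye^{2\pi i})-D(y)=-2\pi i\zeta\{1+O(\rho)\}-\tfrac12(\mu-1)\rho\,\{(1-A)y^\alpha+O(\rho d)\}.
\]
Evaluate this at $y=1$ and $y=2$. Since $|\alpha|\asymp1$, we get
\begin{equation}\label{mono}
|\zeta|+\rho d\,|\mu-1|=O(\varepsilon).
\end{equation}
By \eqref{contra}, $\alpha$ converges to an integer $k\ne0$, and $\rho|\tau+1/k|\ll J$. The definition of $J$ then gives
\begin{equation}\label{Jsmall}
J\lesssim
\begin{cases}
\rho^2&\text{if }k=-1,\\
\rho^2+r\sqrt\rho&\text{if $k=2$ and $U$ is shared},\\
\rho^4&\text{if $k=1$ and $U$ is shared}.
\end{cases}
\end{equation}

In \eqref{Dy}, replace $\zeta$ by $0$, and then $\alpha$ by $k$. The first change is $O(|\zeta|)$, and the second is $O(\rho d|\alpha-k|)$ by \eqref{etazeta}. Both are $O(\varepsilon)$ by \eqref{mono}. Here and below we keep the name $D$ after a change of size $O(\varepsilon)$, and we keep the original values of $\varepsilon$, $d$ and $J$. Thus
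\begin{equation}\label{Dk}
D=T-\log A-k\log(1-\eta/y)+g(\rho y^k)-g\bigl(\rho A(y-\eta)^k\bigr)
\end{equation}
is single-valued on the annulus, and each of its Laurent coefficients is $O(\varepsilon)$.

\step{Step 6: the negative powers of $y$.}
If $k=-1$, the coefficients of $y^{-1}$ and $y^{-2}$ are
\[
-\eta+\frac{\rho(A-1)}2\qquad\text{and}\qquad-\frac{\eta^2}2+\frac{\rho A\eta}2-\frac{\rho^2(A^2-1)}{24}.
\]
The first is $O(\varepsilon)$, so the second equals $\rho^2(A^2-1)/12+O(\varepsilon)$. Hence $\rho^2d=O(\varepsilon)$, which contradicts \eqref{contra} and \eqref{Jsmall}.

If $k\ne-1$, the coefficient of $y^{-1}$ is $k\eta$. Hence $\eta=O(\varepsilon)$, and we may set $\eta=0$. If moreover $k\le-2$, or if $U$ is not shared, the coefficient of $y^k$ is then $\rho(A-1)/2$. This contradicts $\varepsilon\ll\rho d$.

\step{Step 7: $k\ge1$ and $U$ shared.}
Now $D$ is holomorphic and $O(\varepsilon)$ on the disc $|y|\le2$. Let $o=e^a$, $c=\Lambda(a)$ and $s=t/(1+o)$, and similarly with tildes. Since $D(0)=\log\{c/(\tilde cA)\}$, we may set $A=c/\tilde c$, and then $|o-\tilde o|\asymp d$. With $\kappa=\rho c\asymp\rho$, we have at $V=0$
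\begin{equation}\label{Dfinal}
D(y)=H_o(sy)-H_{\tilde o}(\tilde sy)+g\bigl(\kappa(1+1/o)y^k\bigr)-g\bigl(\kappa(1+1/\tilde o)y^k\bigr).
\end{equation}
If $k\ge2$, then $D'(0)=s-\tilde s$, and we may set $\tilde s=s$.

\smallskip
\emph{The case $k\ge3$.} Here $D''(0)=-(o-\tilde o)s^2$, so $s^2d=O(\varepsilon)$. The coefficient of $y^k$ is $\rho(A-1)/2+O(s^2d)$. Hence $\rho d=O(\varepsilon)$, a contradiction.

\smallskip
\emph{The case $k=2$.} With $\Sigma=o+\tilde o$ and $\Pi=o\tilde o$, expansions \eqref{g} and \eqref{H} give
\begin{equation}\label{k2}
\begin{aligned}
D''(0)&=-(o-\tilde o)\,(s^2-\kappa/\Pi),\\
D'''(0)&=(o-\tilde o)\,s^3(\Sigma-1),\\
D^{(4)}(0)&=-(o-\tilde o)\,\bigl\{s^4(\Sigma^2-\Pi-4\Sigma+1)+\kappa^2(2\Pi+\Sigma)/\Pi^2\bigr\}.
\end{aligned}
\end{equation}
The first line shows that $s^2\sim\kappa/\Pi\asymp\rho$. At $y=V=0$ we also have
\[
\partial_VD=s_V-\tilde s_V,\qquad \partial_y\partial_VD=-s\,(o\,s_V-\tilde o\,\tilde s_V).
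\]
Hence $r\sqrt\rho\,d=O(\varepsilon)$, so $r\sqrt\rho\ll J$, and \eqref{Jsmall} gives $\varepsilon\ll\rho^2d$. The second line of \eqref{k2} then forces $\Sigma\to1$, so that $\lim\Pi\le1/4$. The third line becomes $D^{(4)}(0)\sim(o-\tilde o)s^4(1-\Pi)$. This has order $\rho^2d$, a contradiction.

\smallskip
\emph{The case $k=1$.} Here $\varepsilon\ll\rho^4d$. Put $v=1/o$, $\tilde v=1/\tilde o$, and now $\Sigma=v+\tilde v$, $\Pi=v\tilde v$. Since $D'(0)=s-\tilde s-\kappa(v-\tilde v)/2$, we may change $\tilde s$ by $O(\varepsilon)$ so that
\[
s=\kappa(v+\gamma)/2,\qquad\tilde s=\kappa(\tilde v+\gamma)/2
\]
for some real $\gamma$. The derivatives of $D$ at $0$ of orders $2$, $3$ and $4$ are then the differences between the values at $v$ and at $\tilde v$ of
\[
\kappa^2\Bigl\{\frac{(1+v)^2}{12}-\frac{(v+\gamma)^2}{4v}\Bigr\},\qquad
\kappa^3\,\frac{(v+\gamma)^3(1-v)}{8v^2},
\]
\[
-\kappa^4\Bigl\{\frac{(v+\gamma)^4(1-4v+v^2)}{16v^3}+\frac{(1+v)^4}{120}\Bigr\}.
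\]
The first two give
\begin{equation}\label{k1}
\begin{aligned}
\frac{12\,D''(0)}{\kappa^2(v-\tilde v)}&=\Sigma-1+\frac{3\gamma^2}{\Pi},\\
\frac{8\,D'''(0)}{\kappa^3(v-\tilde v)}&=-\Bigl(\Sigma-1+\frac{3\gamma^2}{\Pi}\Bigr)-\gamma\Bigl(3-\frac{\gamma^2}{\Pi}+\frac{\gamma^2\Sigma}{\Pi^2}\Bigr).
\end{aligned}
\end{equation}
Both expressions tend to zero. The first shows that $\limsup\gamma^2/\Pi\le1/3$. The second then forces $\gamma\to0$, and so $\Sigma\to1$. The divided difference of the third function is continuous in $(v,\tilde v,\gamma)$. Its value at $\gamma=0$, $\Sigma=1$ gives, with $\Pi>0$ denoting the limit,
\[
\frac{D^{(4)}(0)}{\kappa^4(v-\tilde v)}\longrightarrow\frac{2+\Pi}{16}-\frac{15-6\Pi}{120}=\frac{9\Pi}{80}>0 .
\]
Hence $\rho^4d=O(\varepsilon)$. This last contradiction proves the theorem.
\eop

\section{Estimation of the cure fraction}
\label{sec:rates}

\subsection{The minimax risk}

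Let $\Psi(\tau,r)$ be the set of parameters in $\Psi$ with shape $\tau$ and $|\theta_V|\ge r$. The following is our main result.

\begin{theorem}[Minimax risk]\label{th:minimax}
Assume \textbf{C1}--\textbf{C3}. Uniformly in $n\ge1$, $\rho\le\rho_0$, $|\tau|\le\bar\tau$ and $0\le r\le1/4$,
\[
\inf_{\widehat\pi}\ \sup_{\psi\in\Psi(\tau,r)}\E_\psi\{\widehat\pi-\pi(\theta)\}^2
\ \asymp\
\sup_{\psi\in\Psi(\tau,r)}\E_\psi|\widehat\psi-\psi|^2
\ \asymp\
\min\Bigl\{1,\ \frac{1}{n\rho\,J_\rho(\tau,r)^2}\Bigr\}.
\]
The infimum is over all estimators, which may use $\tau$, $r$ and the law of $W$. The maximum likelihood estimator $\widehat\psi$ uses none of them.
\end{theorem}

Taking $r=0$ gives Table~\ref{tab}. For a fixed shape outside $\{-1,-1/2,1\}$, the effective sample size is $n\rho(r^4+\rho^2)$. An exclusion restriction therefore improves the rate only when $r\gg\sqrt\rho$.

We first bound the error in the fitted curve, allowing the model to be misspecified.

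\begin{lemma}\label{lem:mle}
Suppose that $\Pp(Y=1\mid W)=\rho e^{\ell_0(W)}$, where $\|\ell_0-\ell_\psi\|\le1$ for some $\psi\in\Psi$. Then
\[
\E\|\ell_{\widehat\psi}-\ell_\psi\|^2\lesssim m^{-1}+\|\ell_0-\ell_\psi\|^2 .
\]
\end{lemma}

\pf{Lemma \ref{lem:mle}}
For $\tilde\psi\in\Psi$, let $D=\ell_{\tilde\psi}-\ell_\psi$ and $R=\rho^{-1}\log\{(1-p_{\tilde\psi})/(1-p_\psi)\}$. Then
\[
l_n(\tilde\psi)-l_n(\psi)=\sum_i\{Y_iD(W_i)+\rho(1-Y_i)R(W_i)\}.
\]
By \eqref{norms}, $D$ and $R$ have $C^{\nu+1}$ norm $O(\|D\|)$. Extend them to periodic functions on a larger cube and expand them in the functions $e_j$, each a trigonometric monomial times the indicator of an element of $\mathcal D$. The coefficients are bounded by $\omega_j\|D\|$ for a fixed summable sequence $(\omega_j)$. The sum above thus differs from its mean by at most $\Xi\|D\|$, where
\[
\Xi=\sum_j\omega_j\Bigl\{\Bigl|\sum_i[Y_ie_j(W_i)]^\circ\Bigr|+\rho\Bigl|\sum_i[(1-Y_i)e_j(W_i)]^\circ\Bigr|\Bigr\}
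\]
and $^\circ$ denotes centring. The variable $\Xi$ does not depend on $\tilde\psi$, and $\E\Xi^2\lesssim m$ by Minkowski's inequality.

For bounded $x$ and $\tilde x$, the Kullback--Leibler divergence satisfies
\begin{equation}\label{KL}
\mathrm{KL}\bigl(\mathrm{Bernoulli}(\rho e^x),\mathrm{Bernoulli}(\rho e^{\tilde x})\bigr)\asymp\rho(x-\tilde x)^2 .
\end{equation}
With \eqref{norms}, this bounds the mean of $l_n(\tilde\psi)-l_n(\psi)$ by $-m\|D\|^2/C+Cm\|\ell_0-\ell_\psi\|^2$. At $\tilde\psi=\widehat\psi$ the difference of log-likelihoods is nonnegative, so $\|D\|\lesssim\Xi/m+\|\ell_0-\ell_\psi\|$.
\eop

\pf{Theorem \ref{th:minimax}}
Lemma~\ref{lem:mle}, Theorem~\ref{th:ident} and the boundedness of $\Psi$ give the upper bound for $\widehat\psi$, since $J_\rho$ increases with $r$. As $\pi$ is Lipschitz, it remains to prove the lower bound for $\widehat\pi$.

For each $\delta$ below a small constant $\delta_0$, we construct $\psi,\tilde\psi\in\Psi(\tau,r)$ with
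\begin{equation}\label{pair}
|\pi(\theta)-\pi(\tilde\theta)|\gtrsim\delta,\qquad\|D\|\lesssim\delta J_\rho(\tau,r),\qquad D=\ell_\psi-\ell_{\tilde\psi}.
\end{equation}
By \eqref{KL}, the divergence between the two laws of the sample is then $O(m\delta^2J_\rho^2)$. Le Cam's two-point bound \citep[Chapter 2]{tsy} with $\delta=\delta_0\min\{1,(mJ_\rho^2)^{-1/2}\}$ gives the result.

Take $b_U=2/M$ and all other entries of $b$ equal to zero. Put $y=1-\tau b_UU\in[1/2,3/2]$, so that $u=y^\alpha$ with $\alpha=-1/\tau$ when $\tau\ne0$. Take
\[
\theta^\top Z=\log o+(1+o)(sy+rV),\qquad\tilde\theta^\top Z=\log\tilde o+(1+\tilde o)(\tilde sy+rV).
\]
Let $c=o/(1+o)$, $\tilde c=\tilde o/(1+\tilde o)$, $A=c/\tilde c$ and $\kappa=\rho c$. Then
\[
D=H_o(sy+rV)-H_{\tilde o}(\tilde sy+rV)+\log(Au/\tilde u)+g(\rho u)-g(\rho\tilde u).
\]
We use four choices of the remaining quantities. The last two require $U$ to be shared.

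\step{(i) Any shape.}
Take $o=\frac12+\delta$, $\tilde o=\frac12-\delta$, $s=\tilde s=0$ and $\tilde u=Au$. By \eqref{g} and \eqref{H}, $\|D\|\lesssim\delta(r^2+\rho)$.

\step{(ii) $|\tau-1|\le1/8$.}
Make the same choices, except that $\tilde u=A(y-\eta)^\alpha$ with $\eta=\rho(A-1)/2$. Then $D=\eta(\alpha/y+y^\alpha)+O(\delta r^2+\delta\rho^2)$, so
\[
\|D\|\lesssim\delta(r^2+\rho|\tau-1|+\rho^2).
\]

\step{(iii) $|\tau+1/2|\le1/8$.}
Take $o,\tilde o,\tilde u$ as in (i), and $s=\tilde s=\{\kappa/(o\tilde o)\}^{1/2}$. If $\alpha=2$ and $r=0$, then $D$ is an analytic function of $(\delta,\sqrt\kappa\,y)$ that vanishes at $\delta=0$. By \eqref{k2}, its Taylor coefficients in $y$ vanish up to order three. Hence $D=O(\delta\rho^2)$.

The derivative of $H_o-H_{\tilde o}$ at $\omega$ is $O(\delta|\omega|)$, so the term $rV$ changes $D$ by $O(\delta r^2+\delta r\sqrt\rho)$. Replacing the exponent $2$ by $\alpha$ changes it by $O(\delta\rho|\alpha-2|)$. Thus
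\[
\|D\|\lesssim\delta(r^2+r\sqrt\rho+\rho|\tau+\tfrac12|+\rho^2).
\]

\step{(iv) $|\tau+1|\le1/8$.}
Take $1/o=\frac12+\delta$, $1/\tilde o=\frac12-\delta$, $s=\kappa/(2o)$, $\tilde s=\kappa/(2\tilde o)$ and $\tilde u=Au$. If $\alpha=1$, then $D$ is an analytic function of $\delta$, $z_1=\kappa y$ and $z_2=rV$ that vanishes at $\delta=0$. Its coefficients of $1$, $z_1$ and $z_2$ are zero by construction. Those of $z_1^2$ and $z_1^3$ are zero by \eqref{k1} with $\gamma=0$ and $\Sigma=1$. That of $z_1z_2$ is zero because $os=\tilde o\tilde s$. Hence $|D|\lesssim\delta(z_1^4+z_1^2|z_2|+z_2^2)$. Changing the exponent as in (iii), we get
\[
\|D\|\lesssim\delta(r^2+\rho|\tau+1|+\rho^4).
\]

For each $\tau$, the best applicable choice gives the second inequality in \eqref{pair}. In each choice, \eqref{maxstab} shows that $\tilde u=u_{\tilde b,\tau}$ with $\tilde b=b+O(\delta)$, so both parameters belong to $\Psi(\tau,r)$. Finally,
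\[
(\theta-\tilde\theta)^\top Z=\log(o/\tilde o)+(o-\tilde o)rV+O(\delta\sqrt\rho).
\]
Since $o,\tilde o\le3$ and $r\le1/4$, this has constant sign and is of order $\delta$ on $\mathcal W$. The first inequality in \eqref{pair} follows.
\eop

\begin{remark}\normalfont
The two pairs that produce the exceptional rates at $\tau=-1/2$ and $\tau=-1$ have cure fractions near $2/3$ and $1/3$ respectively, when $r=0$. In all four pairs the shared covariate has a weak effect on susceptibility, or none. If instead $|\theta_U|$ and $|\tau|$ are both bounded away from zero, only case (b) can occur in the proof of Theorem~\ref{th:ident}. The argument for that case needs only $\varepsilon\ll d$. It gives $\|\ell_\psi-\ell_{\tilde\psi}\|\gtrsim|\psi-\tilde\psi|$, and hence the rate $m^{-1/2}$.

At $\tau=0$, even strong shared effects do not help. If every component of $Z$ is in $X$, the identity
\[
\Lambda(\theta^\top Z)\,e^{b^\top X}=\Lambda(-\theta^\top Z)\,e^{b^\top X+\theta^\top Z}
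\]
gives two parameters with $\|D\|=O(\rho)$. When $n\rho^3\to0$, the immune fraction cannot then be distinguished from the susceptible fraction.
\end{remark}

\subsection{The limit distribution}

Consider now a constant probability of susceptibility $c$, as in the model finally retained for the dengue data by \citet{source}. By \eqref{maxstab}, $w=cu$ is again a function $u_\varphi$, for a pair $\varphi$ of coefficients and shape. Thus
\[
\Pp(Y=1\mid W)=c\,\{1-\exp(-\rho w/c)\},\qquad w=u_\varphi(X).
\]
Let $(\widehat\varphi,\widehat c)$ maximize the likelihood over $\Phi\times[c_0,1]$, where $0<c_0<1$.

\begin{theorem}[Limit law]\label{th:law}
Fix $c\in[c_0,1]$ and an interior point $\varphi$ of $\Phi$ with shape $\tau\ne1$. Let $\rho\to0$ and $n\rho\to\infty$. Then
\[
\sigma^2=4\Big/\min_\lambda\E\bigl[w\,(w-\lambda^\top\partial_\varphi\log w)^2\bigr]
\]
is finite, and there are variables $N_n$ converging in law to $\mathcal N(0,1)$ such that, with probability tending to one,
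\[
\frac1{\widehat c}\ \text{ is the point of }\Bigl[1,\frac1{c_0}\Bigr]\text{ nearest to }\ \frac1c+\frac{\sigma N_n}{\sqrt{n\rho^3}} .
\]
In particular, if $n\rho^3\to\infty$ and $c_0<c<1$, then $\sqrt{n\rho^3}\,(\widehat c-c)$ converges in law to $\mathcal N(0,c^4\sigma^2)$. If $n\rho^3\to0$, then $\Pp(\widehat c=1)$ and $\Pp(\widehat c=c_0)$ both tend to $1/2$, whatever the value of $c$.
\end{theorem}

\pf{Theorem \ref{th:law}}
Put $\xi=\rho/c$ and $\vartheta=(\varphi,\xi)$. Then $\ell_\vartheta=\log w+g(\xi w)$ is an analytic family that no longer involves $\rho$. Its gradient at $(\varphi,0)$ is $\dot\ell=(\partial_\varphi\log w,-w/2)$.

The components of $\partial_\varphi\log w$ are linearly independent by \eqref{bilip} and \textbf{C1}. Along a line in the direction of $U$, they lie in the span of $1$, $1/y$ and $\log y$ if $\tau\ne0$, where $w=y^{-1/\tau}$. If $\tau=0$, they are polynomials of degree at most two and $w$ is an exponential. In both cases $w$ is outside their span, because $\tau\ne1$. The matrix $\mathbf I=\E[w\dot\ell\dot\ell^\top]$ is therefore nonsingular, and $(\mathbf I^{-1})_{\xi\xi}=\sigma^2$.

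The proof of Lemma~\ref{lem:mle} uses only analyticity and compactness, so $\|\ell_{\widehat\vartheta}-\ell_\vartheta\|=O_P(m^{-1/2})$. Since $\widehat\xi=O(\rho)$, \eqref{bilip} shows that $\widehat\varphi$ is consistent. The nonsingularity of $\mathbf I$ then gives $\widehat\vartheta-\vartheta=O_P(m^{-1/2})$.

The score is $\sum_i(Y_i-p_i)(1-p_i)^{-1}\partial_\vartheta\ell_\vartheta(W_i)$, where $p_i=\rho e^{\ell_\vartheta(W_i)}$. At the true value and divided by $\sqrt m$, it is a vector $\Delta_n$ that converges in law to $\mathcal N(0,\mathbf I)$ by Lindeberg's theorem. The Hessian divided by $m$ tends in probability to $-\mathbf I$. The third derivatives are bounded by $C\sum_i(Y_i+\rho)=O_P(m)$. Hence
\[
m^{-1/2}\,\partial_\vartheta l_n(\widehat\vartheta)=\Delta_n-\mathbf I\sqrt m\,(\widehat\vartheta-\vartheta)+o_P(1).
\]
The $\varphi$-components of the left side vanish with probability tending to one. Eliminating $\widehat\varphi$, we find that the $\xi$-component equals $\sigma^{-2}\{\sigma N_n-\sqrt m(\widehat\xi-\xi)\}$, where $N_n$ absorbs the remainder and is asymptotically standard normal. This component is zero if $\widehat\xi$ is interior to $[\rho,\rho/c_0]$, nonpositive at the left endpoint and nonnegative at the right endpoint. So $\widehat\xi$ is the projection of $\xi+\sigma N_n/\sqrt m$ on that interval. Dividing by $\rho$ completes the proof.
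\eop

\subsection{A population with no immune subject}

When susceptibility does not depend on the covariates, the information on the cure fraction lies in the second-order term of the link. Extreme value theory determines only the first-order term. The next result shows the consequence for the estimator of Section~\ref{sec:model}, with any choice of $Z$.

\begin{corollary}\label{cor}
Assume \textbf{C1}--\textbf{C3}, and let the data follow the ordinary logistic model
\[
\Pp(Y=1\mid W)=\Lambda(\log\rho+b^\top X).
\]
Let $b^*$ be $b$ with $\log2$ added to its intercept, and suppose that $(b^*,0)\in\Phi$. Then
\[
\E\bigl\{\pi(\widehat\theta)-\tfrac12\bigr\}^2\lesssim\frac1{n\rho^3}+\rho^2 .
\]
Thus, if $\rho\to0$ and $n\rho^3\to\infty$, the estimated cure fraction tends to one half.
\end{corollary}

\pf{Corollary \ref{cor}}
Let $w=e^{b^\top X}$ and $\psi^*=(0,b^*,0)$. We have $\ell_0=\log w-\log(1+\rho w)$ and $\ell_{\psi^*}=\log w+g(2\rho w)$. These differ by $O(\rho^2)$. Apply Lemma~\ref{lem:mle}, and then Theorem~\ref{th:ident} with $J_\rho(0,0)\asymp\rho$. Since $\pi(0)=1/2$, the result follows.
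\eop

\section{Other link functions}
\label{sec:links}

We now ask whether another link would do better. Let $F$ be a known distribution function, and consider
\[
\Pp(Y=1\mid W)=c\,F(\beta^\top X).
\]
Define $Q(s)=F^{-1}(e^s)$ and $\Gamma=Q''/Q'$. The number $-\Gamma(\log\rho)$ is the local, or penultimate, extreme value index of the lower tail of $F$ at the level $\rho$ (see \citealp{gdh}). We replace \textbf{C3} by the following condition.

\begin{description}
\item[C4] Near $-\infty$, the function $Q$ is three times continuously differentiable, $Q'>0$, $\Gamma$ is bounded, $\Gamma'$ does not vanish, and $|\Gamma'(s)|\le C|\Gamma'(\tilde s)|$ whenever $|s-\tilde s|\le1$.
\end{description}

Let $\mathcal C_\rho$ be the set of $(c,\beta)$ such that $1/M\le c\le1$ and the function $s=\log F(\beta^\top X)$ satisfies $|s-\log\rho|\le M$ and $|\partial_Us|\ge1/M$ on $\mathcal W$. In this section, constants may also depend on $F$.

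\begin{theorem}[General link]\label{th:link}
Assume \textbf{C1}, \textbf{C2} and \textbf{C4}, and let $M$ be large enough. Uniformly in $n\ge1$ and $\rho\le\rho_0$,
\[
\inf_{\widehat c}\ \sup_{(c,\beta)\in\mathcal C_\rho}\E(\widehat c-c)^2\asymp\min\Bigl\{1,\ \frac1{n\rho\,\Gamma'(\log\rho)^2}\Bigr\}.
\]
Moreover $\Gamma'(\log\rho)\to0$ as $\rho\to0$.
\end{theorem}

\pf{Theorem \ref{th:link}}
The function $\Gamma$ is monotone and bounded near $-\infty$, so $\Gamma'$ is integrable there. The last part of \textbf{C4} then gives $a_\rho:=|\Gamma'(\log\rho)|\to0$.

Take two members of $\mathcal C_\rho$, with event probabilities $p$ and $\tilde p$. Put $\delta=\log(c/\tilde c)$ and $D=\log(p/\tilde p)=\delta+s-\tilde s$. Since $\Gamma$ is bounded, $Q'$ varies by a bounded factor on intervals of bounded length. Since $Q(s)$ is affine in the continuous covariates, $\nabla s$ is bounded and $\nabla^2s=-\Gamma(s)\nabla s\nabla s^\top$. Subtracting the same identity for $\tilde s$, we obtain
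\begin{equation}\label{ode}
\nabla^2D=\delta\,\Gamma'(s^*)\,\nabla s\nabla s^\top+O(|D|+|\nabla D|),
\end{equation}
where $s^*$ lies between $s$ and $\tilde s$. The factor $\Gamma'(s^*)$ has constant sign and is of order $a_\rho$.

For the lower bound, let $c=1/2$ and $\tilde c=e^{-\delta}/2$ with $0<\delta\le1/2$. With $s_0=\log\rho$, take
\[
\beta^\top X=Q(s_0)+\frac2MQ'(s_0)U,\qquad\tilde\beta^\top X=Q(s_0+\delta)+\frac2MQ'(s_0+\delta)U .
\]
Both parameters lie in $\mathcal C_\rho$ when $M$ is large. Here $D$ depends only on $U$, and $D(0)=D'(0)=0$. By \eqref{ode} and Gronwall's inequality, $\|D\|\lesssim\delta a_\rho$. Now apply \eqref{KL} and the two-point bound.

For the upper bound, fix an element of $\mathcal D$ and a cube $I$ on which the corresponding density is bounded below. Let $N=\|D\|_{C^1(I)}$. Integrating the $(U,U)$ entry of \eqref{ode} along a segment of $I$ gives $a_\rho|\delta|\lesssim N$. Then \eqref{ode} gives $\|D\|_{C^2(I)}\lesssim N$, and the interpolation inequality $\|D\|_{C^1}^2\lesssim\|D\|_{C^0}\|D\|_{C^2}$ gives $N\lesssim\sup_I|D|$.

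Partition $I$ into a fixed, sufficiently large number of equal cubes $B$. On one of them, $D$ has constant sign and $|D|\gtrsim N$. Hence
\[
\max_B\bigl|\E[(p-\tilde p)\mathbf 1_B]\bigr|\gtrsim\rho N\gtrsim\rho\,a_\rho|\delta| .
\]
Let the estimator minimize $\max_B|n^{-1}\sum_iY_i\mathbf 1_B(W_i)-\E[\tilde p\,\mathbf 1_B]|$ over $\mathcal C_\rho$. Each of these averages has variance $O(\rho/n)$, so $\E(\widehat c-c)^2\lesssim1/(n\rho a_\rho^2)$.
\eop

\begin{remark}\normalfont
For the logit link, $\Gamma(\log\rho)=\rho/(1-\rho)$, and the effective sample size is $n\rho^3$. For the Cauchy link, $\Gamma(\log\rho)=1-2\pi\rho\cot(\pi\rho)$, and it is $n\rho^5$. For the probit link, Mills' ratio gives $\Gamma'(s)\sim1/(2s^2)$, and it is $n\rho/\log^4(1/\rho)$. For the GEV link,
\[
\Gamma'(\log\rho)=\frac{1-\tau}{2}\,\rho+\frac{7-5\tau}{6}\,\rho^2+O(\rho^3),
\]
which recovers the exceptional shape $\tau=1$ by a different argument.
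\end{remark}

\section{Numerical illustrations}
\label{sec:num}

The first illustration concerns the constant in Theorem~\ref{th:law}. Take $X=(1,U)^\top$ with $|U|\le1$ and $u=e^U$, so that the true shape is zero. The components of $\partial_\varphi\log w$ span the polynomials of degree at most two. On $[-1,1]$, the polynomial $0.98904+1.13018U+0.55404U^2$ is within $0.046$ of $e^U$. Let $n_1=n\rho\,\E w$, which is asymptotically the expected number of cases. The asymptotic relative standard error of $\widehat c$ satisfies
\[
\frac{c\,\sigma}{\sqrt{n\rho^3}}\ \ge\ \frac{2}{0.046\,\rho\sqrt{n_1}}\ \ge\ \frac{43}{\rho\sqrt{n_1}} .
\]
For $\rho=0.01$, bringing this quantity down to $10\%$ requires more than $10^9$ cases.

The second illustration is pair (iv) in the proof of Theorem~\ref{th:minimax}, with $\tau=-1$ and $r=0$. Its two response curves are
\[
p_v(z)=\frac{1-e^{-(1+v)z}}{1+v\,e^{-(1+v)z/2}}\qquad\text{and}\qquad p_{1-v}(z).
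\]
Take $v=3/4$ and $z=0.4$, so that the event is not even rare. The two probabilities of being immune are $0.346$ and $0.163$. The two probabilities of the event are $0.329349$ and $0.329346$.

\section{Discussion and perspectives}
\label{sec:disc}

We have determined, up to constants, the minimax risk for the cure fraction in the zero-inflated GEV model with rare events, for every shape, and we have shown that maximum likelihood attains it. The number of cases is the effective sample size when a continuous covariate has a substantial effect on susceptibility and is excluded from the risk model. A shared covariate can play the same role if the shape is not close to zero. Excluding a risk factor from the susceptibility model does not have this effect by itself. When susceptibility is nearly constant, the estimate of the cure fraction depends on the exact form of the link, as Corollary~\ref{cor} shows.

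Some questions remain open. Our constants are not explicit, except in Theorem~\ref{th:law}, and the number of covariates is fixed. Condition \textbf{C3} excludes designs that reach the endpoint of the GEV distribution, and subjects near that endpoint may carry additional information. We have also not derived the limit law of the estimator at the three exceptional shapes, or when small covariate effects on susceptibility are estimated.

\end{document}
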